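\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\DReg}{\textnormal{D-Regret}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Variation-Dependent Dynamic Regret of\\ Switching-Cost Bandits and Communicating MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Li and Zhou (2022) reduce infinite-horizon online Markov Decision Processes (MDPs) to a switching-cost expert problem, and show that this problem has no regret bound of the usual variation type. We ask what slow variation is still worth once that bound is excluded. We answer the question under bandit feedback, where switching costs raise the worst-case regret to about $T^{2/3}$. For $N$ arms, switching cost $\lambda$, oblivious losses of path length $W$ and comparators of path length $P$, the minimax dynamic regret is
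\[
\Tt\Big(\sqrt{\lambda N(1+P)T}+\big(\lambda^2N(1+P)TW\big)^{1/3}\Big)
\]
whenever $1+P\le W\le T/\lambda$ and $T\ge\lambda N(1+P)$. In particular, static regret $\Ot(\sqrt T)$ is attainable despite switching costs for path lengths up to $\sqrt T$, and this threshold is sharp up to logarithms. We then prove the same upper bound in $T$, $P$ and $W$ for every communicating MDP with known transitions and bandit feedback, against changing deterministic policies. A matching lower bound holds in every such MDP that is multichain. The algorithm compares two arms soon after its own loss moves, and pays for the variance of these comparisons by exploiting the gaps that cause it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In an infinite-horizon online MDP, a learner that changes its policy must pay for the transient that follows. \citet{zlz} make this precise for uniformly mixing MDPs. They bound the dynamic regret by that of a \emph{switching-cost} problem, in which the learner selects $I_t\in[N]$ at each round and is evaluated by
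\begin{equation}
\label{eq:dreg}
\DReg_T(u_{1:T})=\sum_{t=1}^T\ell_t(I_t)+\lambda\sum_{t=2}^T\ind\{I_t\ne I_{t-1}\}-\sum_{t=1}^T\inner{u_t}{\ell_t}.
\end{equation}
(They state it for distributions over experts.) The comparators $u_t\in\Delta_N$ have path length $P_T=\sum_{t\ge2}\norm{u_t-u_{t-1}}_1$. The speed of the environment is measured by
\[
V_T=\sum_{t=2}^T\norm{\ell_t-\ell_{t-1}}_\infty^2
\qquad\text{or}\qquad
W_T=\sum_{t=2}^T\norm{\ell_t-\ell_{t-1}}_\infty\le\sqrt{TV_T}.
\]
For episodic MDPs, \citet{zlz} obtain bounds in which a variation quantity replaces the horizon. For the switching-cost problem, their Theorem~9 shows that $\Oh(\sqrt{1+V_T})$ is impossible, even for static regret and with full information.

That theorem excludes one rate. It leaves open whether slow variation reduces the harm done by switching costs, and by how much. The harm is greatest under bandit feedback, where switching costs change the worst-case regret from $\sqrt T$ to about $T^{2/3}$ \citep{ddkp}. The question is also least clear there, because a bandit learner cannot see the variation of the arms it is not playing.

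In this paper we determine the minimax dynamic regret of this problem up to logarithmic factors, jointly in $T$, $N$, $\lambda$, $P_T$ and $W_T$. For fixed $N$ and $\lambda$, the static rate is
\[
\Tt\big(\sqrt T+(TW_T)^{1/3}\big),\qquad\text{or, in terms of }V_T,\qquad\Tt\big(\sqrt T\,(1+V_T)^{1/6}\big).
\]
For example, if the losses jump at $\sqrt T$ unknown times, the regret is $\Ot(\sqrt T)$. On such sequences the guarantee of mini-batching is $T^{2/3}$, and that of periodically scanning all arms is $T^{3/4}$.

We then return to MDPs. We prove the same rate for all communicating MDPs with bandit feedback, without any mixing or aperiodicity assumption. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\caption{Results under bandit feedback, for budgets $P_T\le P$ and $W_T\le W$, with $\Gamma=1+P$. The parameter ranges of the lower bounds are given in the theorems. In the last row, constants depend on the MDP and the lower bound is for multichain MDPs.}
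\label{tab:results}
\vspace{2mm}
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{c|c|c}
\hline
Model & This paper (dynamic regret) & Previous work (static regret)\\ \hline
Switching-cost & $\Tt\big(\sqrt{\lambda N\Gamma T}+(\lambda^2N\Gamma TW)^{1/3}\big)$ & $\Tt\big((\lambda N)^{1/3}T^{2/3}\big)$\\
bandits & [Theorems~\ref{thm:upper} and~\ref{thm:lower}] & \citep{adt,ddkp}\\ \hline
Communicating & $\Tt\big(\sqrt{\Gamma T}+(\Gamma TW)^{1/3}\big)$ & $\Ot(T^{2/3})$ for subclasses\\
MDPs & [Theorems~\ref{thm:mdp} and~\ref{thm:mdp-lower}] & \citep{dh,dlc}\\ \hline
\end{tabular}
\end{table}

\paragraph{Technical contributions.} The algorithm runs exponential weights over blocks of rounds, and examines one pair of arms in each block. It has three new ingredients.
\begin{itemize}
\item We estimate the positive part of the gap between two arms while staying on the arm that it favors. The learner then sees every drop of that arm, and schedules comparisons at a harmonically decaying rate after each observed movement.
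\item This estimator can have a large second moment. We show that a learner staying on the \emph{other} arm can turn that second moment into negative regret, on every loss sequence (Lemma~\ref{lem:exploit}). The two terms cancel.
\item Dynamic regret requires that an arm of tiny weight can recover quickly, so its estimated advantage must stay bounded. We split the advantage at a random time and estimate the two parts from different arms (Lemma~\ref{lem:estimate}).
\end{itemize}

\paragraph{Notations.} We write $\Delta_N$ for the simplex, $e_k$ for its vertices and $a_+=\max\{a,0\}$. The symbols $\Oh$ and $\Omega$ hide absolute constants, and $\Oh_M$ and $\Omega_M$ hide constants that depend on an MDP $M$. A tilde also hides powers of $\log T$.

\paragraph{Organization.} Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:bandit} treats switching-cost bandits and Section~\ref{sec:mdp} treats communicating MDPs. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

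\section{Related Work}
\label{sec:related}

We first discuss switching costs and adaptivity, and then online MDPs.

\subsection{Switching Costs and Adaptivity}

\paragraph{Full information.} Tension between adaptivity and switching costs was identified by \citet{gofer} for variance bounds. \citet{zlz} showed it for $V_T$, using an argument of \citet{at}. Worst-case dynamic regret with switching costs is studied by \citet{scream}, and bounds that scale with gradient norms by \citet{jeqz}. These algorithms observe the full gradient.

\paragraph{Bandits with switching costs.} Mini-batching gives regret $\Ot((\lambda N)^{1/3}T^{2/3})$ \citep{adt}. Following \citet{cds}, \citet{ddkp} proved a matching lower bound with a multi-scale random walk, which we use in Theorem~\ref{thm:lower}. \citet{gan} recently settled the logarithmic factor for unit switching cost. That algorithm emphasizes observations near switches and uses detours to cancel correlation terms, which is related in spirit to our routines; the rate concerns the worst case. Faster rates are known for stochastic losses with a gap \citep{rsc}. We make no stochastic or gap assumption.

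\paragraph{Path-length bounds for bandits.} Without switching costs, \citet{wl} obtained path-length bounds, \citet{bllw} improved them to $\Ot(\sqrt{NW_T}+N)$, and \citet{zhang} treats $V_T$. These algorithms sample an arm afresh in each round and do not control the number of switches. We borrow from \citet{bllw} the principle that a bias toward a currently good arm can cancel the variance term of mirror descent.

\subsection{Infinite-horizon Online MDPs}

Most work assumes uniform mixing \citep{ekm,ngsa,zlz}. Without it, \citet{ct} study communicating MDPs. Under bandit feedback, static regret $\Ot(T^{2/3})$ is known for deterministic MDPs \citep{dh} and, under an additional assumption, for communicating MDPs \citep{dlc}. The exponent cannot be improved in the worst case \citep{ddkp}. We know of no earlier tight variation-dependent bound in this setting.

\section{Switching-cost Bandits}
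\label{sec:bandit}

We give the setup, pass to an intermediate game that will also serve for MDPs, and then state the algorithm and the minimax rate.

\subsection{Problem Setup}

Let $N,T\ge2$ and $\lambda\ge1$. The losses $\ell_1,\dots,\ell_T\in[0,1]^N$ and the comparators are fixed before play. At round $t$ the learner selects $I_t$ and observes only $\ell_t(I_t)$. As in \citet{zlz}, the variation is that of the actual losses, and there is no separate observation noise. The learner knows $T$ and budgets $P\ge P_T$ and $W\ge W_T$. We write
\begin{equation}
\label{eq:R}
\Gamma=1+P,\qquad R=\sqrt{\lambda N\Gamma T}+(\lambda^2N\Gamma TW)^{1/3}.
\end{equation}

\subsection{Reduction to a Duel Game}

Group the rounds into steps of two. Within a step the learner can stay on one arm, or read two arms one after the other. The next definition records what we need from this.

\begin{definition}[Duel game]
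\label{def:duel}
There are $N$ arms, $n$ blocks of $B$ steps, and a fee $\lambda\ge1$. Each block has a loss vector $L\in\mathbb{R}^N$ and a number $v\ge0$, both fixed in advance and unknown. At the start of a block the learner names an ordered pair $(i,j)$. A hidden \emph{table} $(z^i_s,z^j_s,x_s,y_s,\gamma_s,\delta_s)_{s\in[B]}$ is then drawn with fresh randomness, from a law that depends only on the block and the pair. In step $s$ the learner takes one of three actions:
\begin{itemize}
\item \emph{play $i$}: pay $z_s^i$ and see $x_s$;
\item \emph{play $j$}: pay $z_s^j$ and see $y_s$;
\item \emph{compare}: pay $\lambda$ and see $x_s,y_s,\gamma_s$.
\end{itemize}
It also pays $\lambda$ for each \emph{run}, that is, each maximal string of equal play actions in a block. The two play actions count as different even if $i=j$. The tables satisfy three conditions.
\begin{description}
\item[(C1)] Always $z^i_s,z^j_s,x_s,y_s\in[0,1]$, $|\gamma_s|\le1$ and $\sum_s\delta_s\le v$. Each of the following is at most $\delta_s$:
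\[
|x_s-x_{s-1}|+|y_s-y_{s-1}|\ \ (s\ge2),\qquad |z^i_s-z^j_s-(x_s-y_s)|,\qquad|\gamma_s-(x_s-y_s)|.
\]
\item[(C2)] $\E\sum_sz_s^i\le L(i)$, $\E\sum_sz_s^j\le L(j)$, and $|\E\sum_s\gamma_s-(L(i)-L(j))|\le1$.
\item[(C3)] The law of $(\gamma_s)_s$ for the pair $(j,i)$ is the law of $(-\gamma_s)_s$ for the pair $(i,j)$.
\end{description}
\end{definition}

For bandits, $x_s$ and $y_s$ are losses from the two rounds of step $s$, and $\gamma_s=x_s-y_s$. A separate reading $\gamma_s$ is needed only for MDPs.

\subsection{Algorithm}

Fix a parameter $\beta\ge1$. Up to logarithmic factors, we allow one comparison per block and one more per $\beta$ units of variation. Put
\[
K=\lceil\log_2(2nN\beta B)\rceil,\qquad U=\lambda(1+v/\beta),\qquad\theta=\sqrt{\lambda\beta B}.
\]
Given a table, let $d_s=(x_s-y_s)_+$ and $f_s=(\gamma_s)_+$, and define the sampling rate
\begin{equation}
\label{eq:rho}
\rho_s=\frac1s+\frac1\beta\sum_{2\le u<s}\frac{|y_u-y_{u-1}|}{s-u}.
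\end{equation}
A learner who only plays $j$ or compares knows $\rho_s$ before step $s$. Finally, let
\[
F=\sum_sf_s,\qquad S=\sum_sd_s,\qquad Q=\sum_s\frac{d_s^2}{\rho_s},\qquad\Psi=S^2+Q+\beta BU.
\]
We will estimate $F$, the advantage of $j$ over $i$. The quantity $\Psi$ controls the second moments.

Each routine below occupies one block. It has a \emph{home} arm, which it plays unless told otherwise. Its \emph{overhead} is its total payment minus $\sum_sz_s^{\mathrm{home}}$.

\paragraph{Estimation.} To \emph{listen at level $c$} in step $s$ is to request a comparison with probability $1/c$ and, if one is requested, to \emph{ring} with probability $f_s$. All coins are independent.
\begin{itemize}
\item \textsc{Measure}$(c)$ has home $j$. If $c<\theta$, it plays $j$ throughout and outputs $\hat F_c=0$. Otherwise it listens at level $c$ in every step. It also draws $Z_s\sim\mathrm{Ber}(\pi_s)$, where $\pi_s=\min\{1,\rho_s+1/c\}$, and compares if $Z_s=1$. It outputs
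\[
\hat F_c=\min\Big\{4Kc,\ \sum_s\frac{Z_sf_s}{\pi_s}\ind\{\text{no ring after step }s\}\Big\}.
\]
We allow $c=\infty$, in which case there are no rings and no truncation.
\item \textsc{Probe}$(c)$ has home $i$. It compares at one uniformly random step $s$ and is \emph{triggered} with probability $f_s$. If $c<\theta$, it outputs $\hat G_c=B\ind\{\text{triggered}\}$. If $c\ge\theta$, a triggered routine listens at level $c$ in all later steps, and the output is $\hat G_c=B\ind\{\text{triggered and some ring occurs}\}$.
\end{itemize}
Thus \textsc{Measure} accounts for roughly the last $c$ units of $F$, and \textsc{Probe} for the rest.

\begin{lemma}
\label{lem:estimate}
Fix a table.
\begin{enumerate}
\item[(a)] $\E\hat F_\infty=F$ and $\E\hat F_\infty^2\le4\Psi$. The expected overhead of \textsc{Measure}$(\infty)$ is at most $3KU$.
\item[(b)] For $0<c\le N\beta B$,
\[
F-16\le\E\hat F_c+\E\hat G_c\le F,\qquad\E\hat F_c^2\le4\Psi,\qquad\E\hat G_c^2\le4B\Psi/c.
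\]
The expected overhead is at most $3KU+4\lambda B/c$ for \textsc{Measure}$(c)$, and at most $\Psi/(1024K\beta B)+\Oh(KU)$ for \textsc{Probe}$(c)$.
\end{enumerate}
\end{lemma}

\paragraph{Exploitation.} The term $Q$ is large when $j$ is better than $i$ at times when $j$ has long been steady. An old reading of $j$ then suffices to notice the gap. The term $S^2$ is large when gaps are frequent enough to justify periodic comparisons. We use one routine for each case, both with home $i$.
\begin{itemize}
\item \textsc{Memory}$(a)$, for $a\in\{1,\frac12,\dots,2^{1-K}\}$, compares at a uniformly random step $s$. Its \emph{window} consists of the next $\lfloor aB/\beta\rfloor$ steps, cut off at the end of the block. It divides the window into periods of $m=\lceil16\lambda/a\rceil$ steps and a shorter remainder. Suppose a period begins after step $u$, and the latest comparison was at step $r\le u$. If $x_u-y_r\ge a/2$, the period is an \emph{excursion}: the routine plays $j$ for $m-1$ steps and then compares.
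\item \textsc{Alarm}$(\sigma)$, for $\sigma\in\{1,2,\dots,2^{K-1}\}$, is active with probability $\ind\{\sigma\le B\}\,\sigma/(\beta B)$. If active, it compares in each step $s$ with probability $1/\sigma$, and after comparing rings with probability $d_s$. At the second ring it stops doing so, and divides the remaining steps into periods of $m=\lceil256K\lambda B/\sigma\rceil$ steps, the last possibly shorter. It compares at the first step $u$ of each period, and plays $j$ for the rest of that period if $x_u>y_u$.
\end{itemize}
\textsc{Exploit} runs one of these $2K$ routines, chosen uniformly. The following is our main lemma.

\begin{lemma}
\label{lem:exploit}
For every table, the expected overhead of \textsc{Exploit} is at most
\[
-\frac{\Psi}{512K\beta B}+\Oh(KU).
\]
\end{lemma}

\paragraph{Meta-algorithm.} Algorithm~\ref{alg:main} feeds the estimates to Fixed Share \citep{hw}. In every mode the home arm is drawn from the current weights $p$. Modes 3--5 estimate the losses, and modes 1 and 2 cancel the resulting second-order term.

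\begin{algorithm}[t]
\caption{Duel-Hedge}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\beta\ge1$.
\STATE Set $\eta=2^{-18}/(KN\beta B)$ and $\alpha=1/(2n)$. Let $p$ be uniform on $[N]$.
\FOR{each block}
\STATE Draw $h,h'\sim p$, a uniform $k\in[N]$, and a uniform mode in $[5]$, independently.
\STATE Let $c_l=Np(l)\beta B$ for $l\in[N]$.
\STATE Mode 1: run \textsc{Exploit} on $(h,k)$ and set $g=0$.
\STATE Mode 2: run \textsc{Exploit} on $(h,h')$ and set $g=0$.
\STATE Mode 3: run \textsc{Measure}$(\infty)$ on $(k,h)$ and set $g=5N\hat F_\infty\,e_k$.
\STATE Mode 4: run \textsc{Measure}$(c_h)$ on $(h',h)$ and set $g=-5\hat F_{c_h}\,e_h/p(h)$.
\STATE Mode 5: run \textsc{Probe}$(c_k)$ on $(h,k)$ and set $g=-5N\hat G_{c_k}\,e_k$.
\STATE Let $\tilde p(l)\propto p(l)\exp(-\eta g(l))$, and update $p(l)\leftarrow(1-\alpha)\tilde p(l)+\alpha/N$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
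\label{thm:duel}
Consider a duel game with block data $(L_b,v_b)_{b\in[n]}$. For any $u_1,\dots,u_n\in\Delta_N$ of path length at most $P$, Duel-Hedge satisfies
\[
\E[\textnormal{total payment}]-\sum_{b=1}^n\inner{u_b}{L_b}\le\Oh\Big(K^2\Gamma N\beta B+K\lambda n+\frac{K\lambda}{\beta}\sum_{b=1}^nv_b\Big).
\]
\end{theorem}

\subsection{Minimax Dynamic Regret}

Balancing the three terms gives the upper bound.

\begin{theorem}
\label{thm:upper}
Let $P,W\ge0$. If $R\ge T$, play a fixed arm. Otherwise run Duel-Hedge with $B=\lceil\lambda T/R\rceil$ and $\beta=R^2/(\lambda N\Gamma T)$, through the reduction in Appendix~\ref{app:upper}. Whenever $W_T\le W$ and $P_T\le P$,
\[
\E[\DReg_T(u_{1:T})]\le\Oh\Big(\big(\sqrt{\lambda N\Gamma T}+(\lambda^2N\Gamma TW)^{1/3}\big)\log^2T\Big).
\]
\end{theorem}

Both terms are necessary.

\begin{theorem}
\label{thm:lower}
Suppose $T\ge\lambda N\Gamma$ and $\Gamma\le W\le T/\lambda$. For every algorithm there are losses with $W_T\le W$ and $V_T\le\max\{\Gamma,W^2/T\}$, and comparators $u_t\in\{e_1,\dots,e_N\}$ with $P_T\le P$, such that
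\[
\E[\DReg_T(u_{1:T})]\ge\Omega\Big(\sqrt{\lambda N\Gamma T}+\frac{(\lambda^2N\Gamma TW)^{1/3}}{\log^{2/3}T}\Big).
\]
\end{theorem}

\begin{remark}
Take $W=\sqrt{TV}$. For $T\ge\lambda N\Gamma$ and a budget $V_T\le V$ with $\Gamma\le V\le T/\lambda^2$, the two theorems give the minimax rate
\[
\Tt\big(\sqrt{\lambda N\Gamma T}+(\lambda^2N\Gamma)^{1/3}\,T^{1/2}V^{1/6}\big).
\]
\end{remark}

\begin{remark}
Outside the range $\Gamma\le W\le T/\lambda$, simple algorithms take over. At $W=T/\lambda$ the rate reaches $(\lambda N\Gamma)^{1/3}T^{2/3}$, which mini-batching a tracking bandit algorithm attains for all losses, up to logarithms. At $\Gamma=W$ it reaches $\sqrt{\lambda NTW}$. This is attained against all comparators by scanning the arms every $m\ge N$ rounds and keeping the best one, which has regret $\Oh(\lambda N(1+T/m)+mW)$.
\end{remark}

\section{Communicating MDPs}
\label{sec:mdp}

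We now show that the same rate governs infinite-horizon MDPs.

\subsection{Problem Setup}

Let $M$ be a finite MDP with state space $\X$, a fixed initial state and known transitions. We assume that $M$ is \emph{communicating}, meaning that the chain of the uniformly random policy is irreducible. It is \emph{multichain} if some deterministic policy has at least two recurrent classes.

The losses $\ell_t$ map state-action pairs to $[0,1]$ and are fixed in advance. At round $t$ the learner sees the state $X_t$, takes an action $A_t$ and observes only $\ell_t(X_t,A_t)$. For deterministic policies $\pi^c_1,\dots,\pi^c_T$, let $X^c_t$ be the trajectory that they generate from the initial state, and define
\[
\E[\DReg_T(\pi^c_{1:T})]=\E\sum_{t=1}^T\ell_t(X_t,A_t)-\E\sum_{t=1}^T\ell_t\big(X_t^c,\pi_t^c(X_t^c)\big).
\]
We use the policy path length of \citet{zlz}, $P_T=\sum_{t\ge2}\max_{\xi\in\X}\norm{\pi^c_t(\cdot|\xi)-\pi^c_{t-1}(\cdot|\xi)}_1$. Here it equals twice the number of policy changes.

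\subsection{Minimax Dynamic Regret}

We take as arms the recurrent classes of deterministic policies, each with a phase. One step of the duel game lasts $\Oh_M(\log T)$ rounds, which suffices to enter a class and visit all of its state-action pairs. This gives readings $x_s,y_s$ whose errors are bounded by the local variation.

These errors can add up to order $W_T$, which may far exceed the target regret. We therefore use $x_s,y_s$ only to choose actions within a block. The weights are updated from an importance-weighted reading $\gamma_s$.

\begin{theorem}
\label{thm:mdp}
For every communicating MDP $M$ and all $P,W\ge0$, there is an algorithm with bandit feedback such that, whenever $W_T\le W$ and $P_T\le P$,
\[
\E[\DReg_T(\pi^c_{1:T})]\le\Oh_M\Big(\big(\sqrt{\Gamma T}+(\Gamma TW)^{1/3}\big)\log^3T\Big).
\]
\end{theorem}

The matching lower bound holds in each individual multichain MDP.

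\begin{theorem}
\label{thm:mdp-lower}
For every multichain communicating MDP $M$ there is $c_M>0$ with the following property. Suppose $\Gamma\le c_MT$ and $\Gamma\le W\le T$. For every algorithm with bandit feedback there are losses with $W_T\le W$ and deterministic policies with $P_T\le P$ such that
\[
\E[\DReg_T(\pi^c_{1:T})]\ge\Omega\Big(\sqrt{\Gamma T}+\frac{(\Gamma TW)^{1/3}}{\log^{2/3}T}\Big).
\]
\end{theorem}

\begin{remark}
These theorems determine the dependence on $T$, $P$ and $W$ only. The constant in Theorem~\ref{thm:mdp} and the number of arms need not be polynomial in the size of $M$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Switching costs rule out regret $\sqrt{1+V_T}$, but slow variation still helps. Under bandit feedback the static minimax regret stays near $\sqrt T$ until the path length reaches $\sqrt T$, and then grows as $(TW_T)^{1/3}$. This law and its dynamic version hold for switching-cost bandits and for every multichain communicating MDP.

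Several questions remain. Unlike the algorithms of \citet{zlz}, ours takes the budgets $P$ and $W$ as input. Our upper and lower bounds differ by logarithmic factors. For MDPs, it would be useful to have constants polynomial in the size and diameter, and to allow randomized compared policies.

\begin{thebibliography}{99}
\small
\bibitem[Altschuler and Talwar(2018)]{at} J.~Altschuler and K.~Talwar. Online learning over a finite action set with limited switching. \emph{COLT}, 2018.
\bibitem[Arora et~al.(2012)]{adt} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. \emph{ICML}, 2012.
\bibitem[Bubeck et~al.(2019)]{bllw} S.~Bubeck, Y.~Li, H.~Luo, and C.-Y.~Wei. Improved path-length regret bounds for bandits. \emph{COLT}, 2019.
\bibitem[Cesa-Bianchi et~al.(2012)]{cgls} N.~Cesa-Bianchi, P.~Gaillard, G.~Lugosi, and G.~Stoltz. Mirror descent meets fixed share (and feels no regret). \emph{NIPS}, 2012.
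\bibitem[Cesa-Bianchi et~al.(2013)]{cds} N.~Cesa-Bianchi, O.~Dekel, and O.~Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NIPS}, 2013.
\bibitem[Chandrasekaran and Tewari(2021)]{ct} G.~Chandrasekaran and A.~Tewari. Online learning in adversarial MDPs: is the communicating case harder than ergodic? arXiv preprint, 2021.
\bibitem[Dai et~al.(2022)]{dlc} Y.~Dai, H.~Luo, and L.~Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. \emph{NeurIPS}, 2022.
\bibitem[Dekel and Hazan(2013)]{dh} O.~Dekel and E.~Hazan. Better rates for any adversarial deterministic MDP. \emph{ICML}, 2013.
\bibitem[Dekel et~al.(2014)]{ddkp} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. \emph{STOC}, 2014. arXiv:1310.2997.
\bibitem[Even-Dar et~al.(2009)]{ekm} E.~Even-Dar, S.~Kakade, and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.
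\bibitem[Gan(2026)]{gan} C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
\bibitem[Gofer(2014)]{gofer} E.~Gofer. Higher-order regret bounds with switching costs. \emph{COLT}, 2014.
\bibitem[Herbster and Warmuth(1998)]{hw} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
\bibitem[Jacobsen et~al.(2026)]{jeqz} A.~Jacobsen, E.~Esposito, H.~Qiu, and M.~Zhang. Strongly adaptive online learning with time-varying movement costs. arXiv:2610.32740, 2026.
\bibitem[Neu et~al.(2014)]{ngsa} G.~Neu, A.~Gy\"orgy, C.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Transactions on Automatic Control}, 2014.
\bibitem[Qian and Wei(2026)]{qw} J.~Qian and C.-Y.~Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
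\bibitem[Rouyer et~al.(2021)]{rsc} C.~Rouyer, Y.~Seldin, and N.~Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. \emph{ICML}, 2021.
\bibitem[Wei and Luo(2018)]{wl} C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem[Zhang(2026)]{zhang} M.~Zhang. Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996, 2026.
\bibitem[Zhao et~al.(2022a)]{zlz} P.~Zhao, L.-F.~Li, and Z.-H.~Zhou. Dynamic regret of online Markov decision processes. arXiv:2208.12483, 2022.
\bibitem[Zhao et~al.(2022b)]{scream} P.~Zhao, Y.-X.~Wang, and Z.-H.~Zhou. Non-stationary online learning with memory and non-stochastic control. \emph{AISTATS}, 2022.
\end{thebibliography}

\appendix

\section{Useful Lemmas}

We use two known facts. The first is the standard analysis of Fixed Share \citep{hw,cgls}.

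\begin{lemma}
\label{lem:share}
Let $p_b$ and $g_b$ be the weights and estimates of Algorithm~\ref{alg:main} in block $b$. Suppose $\eta g_b(l)\ge-1$ for all $b,l$. For comparators of path length at most $P$,
\[
\sum_b\inner{p_b-u_b}{g_b}\le\frac{2\Gamma K}{\eta}+\eta\sum_b\sum_lp_b(l)g_b(l)^2.
\]
\end{lemma}
\begin{proof}
Since $e^{-a}\le1-a+a^2$ for $a\ge-1$, the logarithm of the normalizer of $\tilde p_{b+1}$ is at most $-\eta\inner{p_b}{g_b}+\eta^2\sum_lp_b(l)g_b(l)^2$. Also $\tilde p_{b+1}\le p_{b+1}/(1-\alpha)$. Hence
\[
\eta\inner{p_b-u_b}{g_b}\le\eta^2\sum_lp_b(l)g_b(l)^2+\inner{u_b}{\ln p_{b+1}-\ln p_b}+\ln\frac1{1-\alpha}.
\]
All weights lie in $[\alpha/N,1]$, so summation by parts bounds the sum of the middle terms by $\ln N+P\ln(N/\alpha)\le\Gamma K$. The last terms sum to at most $1$.
\end{proof}

\begin{lemma}[Lemma~2 of \citealp{ddkp}]
\label{lem:mrw}
For $k\in[m]$, let $k^-$ be $k$ with its lowest binary $1$ deleted, and let $D=\lfloor\log_2m\rfloor+1$. Every $k\in[m]$ reaches $0$ after at most $D$ applications of this map. For every $t\in[m]$, at most $D$ indices $k$ satisfy $k^-<t\le k$.
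\end{lemma}

\section{Proofs for Section~\ref{sec:bandit} (Switching-cost Bandits)}

The first run of a block costs $\lambda$. A comparison inserted into home play adds at most $2\lambda$ to the overhead: its own fee and that of the next run. We write $\delta(J)=\sum_{s\in J}\delta_s$.

\subsection{Proof of Lemma~\ref{lem:estimate}}
\begin{proof}
By (C1), $f_s\le d_s+\min\{1,\delta_s\}$. We have $(\sum_s\min\{1,\delta_s\})^2\le Bv$. Since $1/\rho_s\le B$, we also have $\sum_s\min\{1,\delta_s\}^2/\rho_s\le Bv$. Therefore
\begin{equation}
\label{eq:psi}
F^2+\sum_s\frac{f_s^2}{\rho_s}\le2S^2+2Q+4Bv\le4\Psi,\qquad\text{and}\qquad\theta^2\le\Psi.
\end{equation}

\paragraph{Second moment and overhead of \textsc{Measure}.} These claims are immediate for $c<\theta$, so let $c\ge\theta$. The output is at most $\sum_sZ_sf_s/\pi_s$, with equality when $c=\infty$. Given the table, the $\pi_s$ are deterministic and the $Z_s$ are independent. So this sum has mean $F$ and variance $\sum_sf_s^2(1/\pi_s-1)\le\sum_sf_s^2/\rho_s$. By \eqref{eq:psi} its second moment is at most $4\Psi$.

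Summing \eqref{eq:rho} gives $\sum_s\rho_s\le(1+\ln B)(1+v/\beta)\le KU/\lambda$. The expected overhead is thus at most $\lambda+2\lambda\sum_s(\rho_s+2/c)\le3KU+4\lambda B/c$. This proves (a) and the corresponding claims in (b).

\paragraph{The means.} If $c<\theta$, then $\hat F_c=0$ and $\E\hat G_c=F$. Now let $\theta\le c\le N\beta B$; note that $c\ge1$. Let $w_s=\prod_{u>s}(1-f_u/c)$ be the probability of no ring after step $s$, and let $\tilde F$ be the output of \textsc{Measure} before truncation. Then
\[
\E\tilde F=\sum_sf_sw_s,\qquad\E\hat G_c=\sum_sf_s(1-w_s),
\]
and these add up to $F$.

To bound the effect of truncation, let $A=\sum_sf_s\ind\{\text{no ring after }s\}$. For $0\le a<F$, let $s$ be the last step with $\sum_{u\ge s}f_u>a$. The event $A>a$ requires that there is no ring after $s$, and $\sum_{u>s}f_u>a-1$. So $\Pr(A>a)\le e^{1-a/c}$ for all $a\ge0$. Integrating gives $\E e^{A/(2c)}\le1+e<4$.

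Each $f_s/\pi_s$ is at most $c$, and $e^a-1\le2a$ on $[0,1]$. Hence $\E[e^{\tilde F/(4c)}\mid\text{rings}]\le e^{A/(2c)}$. It follows that
\[
\E(\tilde F-4Kc)_+\le4c\,e^{-K}\,\E e^{\tilde F/(4c)}\le16c\,e^{-K}\le16.
\]

\paragraph{Second moment and overhead of \textsc{Probe}.} We have $\E\hat G_c^2=B\,\E\hat G_c$. If $c\ge\theta$, then $1-w_s\le F/c$, so $\E\hat G_c^2\le BF^2/c$. If $c<\theta$, then $\E\hat G_c^2=BF\le BF\theta/c$. Both are at most $4B\Psi/c$ by \eqref{eq:psi}.

The routine listens only when $c\ge\theta$, and then with probability $F/B$. Its expected overhead is therefore at most
\[
3\lambda+\frac{2\lambda F}{\theta}\le3\lambda+4096K\lambda+\frac{F^2}{4096K\beta B}\le\Oh(KU)+\frac{\Psi}{1024K\beta B},
\]
by the AM--GM inequality and \eqref{eq:psi}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exploit}}
\begin{proof}
We call the negative of the overhead the \emph{gain}.

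\paragraph{Gain of \textsc{Memory}.} Fix $a$ and the starting step $s$. Call a step $t$ of the window \emph{good} if
\[
a\le d_t<2a\qquad\text{and}\qquad\sum_{s<u<t}|y_u-y_{u-1}|\le a/4.
\]
Consider a period $J=(u,u+m]$, and let $r\in[s,u]$ be the latest comparison before it.

Suppose $J$ is an excursion. By (C1), every $t\in J$ has $z_t^i-z_t^j\ge a/2-2\delta((r,u+m])$. We charge the excursion three fees: the run of $j$, the comparison, and the next run of $i$. Since $ma\ge16\lambda$, its gain is at least
\[
(m-1)\frac a2-3\lambda-2m\,\delta((r,u+m])\ge\frac{ma}4-2m\,\delta((r,u+m]).
\]
Each excursion ends with a comparison, so the intervals $(r,u+m]$ of different excursions are disjoint subsets of the window.

Suppose $J$ is not an excursion but contains a good step $t$. Then $x_u-y_r<a/2$, $x_t-y_t\ge a$ and $|y_{t-1}-y_r|\le a/4$. So $\delta(J)\ge|x_t-x_u|+|y_t-y_{t-1}|\ge a/4$. The gain of $J$ is $0$, which is at least $ma/4-m\,\delta(J)$.

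All other periods have gain $0$. The remainder has fewer than $m\le17\lambda/a$ steps. The first run, the first comparison and the run after it cost at most $3\lambda$. Altogether,
\[
\text{gain}\ge\frac a4\,\#\{\text{good steps}\}-8\lambda-3m\,\delta(\text{window}).
\]
A given step lies in the window with probability at most $a/\beta$. So the last term has expectation at most $51\lambda v/\beta$.

We now count good steps. Let $d_t\ge2^{1-K}$, and let $a$ be the scale with $a\le d_t<2a$. Put $w=a/(4\beta\rho_t)$, so that $w\le at/(4\beta)$. Every integer $s$ with $1\le t-s\le w$ is positive and has $t$ in its window. By \eqref{eq:rho} it also satisfies
\[
\sum_{s<u<t}|y_u-y_{u-1}|\le(t-s)\beta\rho_t\le a/4.
\]
So $t$ is good for at least $w-1$ starting steps. Its contribution to the expected gain at scale $a$ is at least
\[
\frac{a(w-1)}{4B}\ge\frac{d_t^2}{64\beta B\rho_t}-\frac1{4B}.
\]
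Steps with $d_t<2^{1-K}\le1/B$ contribute at most $1$ to $Q$ in total. Hence
\begin{equation}
\label{eq:memory}
\sum_a\E[\text{gain of \textsc{Memory}}(a)]\ge\frac{Q}{64\beta B}-\Oh(KU).
\end{equation}

\paragraph{Gain of \textsc{Alarm}.} Fix $\sigma\le B$ and suppose the routine is active. Let $\tau$ be the step of the second ring, with $\tau=\infty$ if there is none.

Consider a period $J$ with first step $u$. For $t\in J$, (C1) gives $z_t^i-z_t^j\ge x_u-y_u-2\delta(J)$ and $d_t\le d_u+\delta(J)$. The fees of $J$ are at most $2\lambda$. Whether or not $d_u>0$, the gain of $J$ is therefore at least
\[
(|J|-1)\big(d_u-2\delta(J)\big)-2\lambda\ge\sum_{t\in J}d_t-3m\,\delta(J)-3\lambda.
\]
There are at most $B/m+1$ periods. The comparisons up to $\tau$ cost at most $2\lambda B/\sigma$ in expectation. Including the activation probability and the first run, the expected gain is at least
\[
-\lambda+\frac{\sigma}{\beta B}\Big(\E\sum_{t>\tau}d_t-\frac{3\lambda B}{m}\Pr(\tau\le B)-3mv-3\lambda-\frac{2\lambda B}{\sigma}\Big).
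\]
A union bound over pairs of steps gives $\Pr(\tau\le B)\le S^2/(2\sigma^2)$. Also $256K\lambda B/\sigma\le m\le257K\lambda B/\sigma$. So the expected gain is at least
\begin{equation}
\label{eq:alarm1}
\frac{\sigma}{\beta B}\,\E\sum_{t>\tau}d_t-\frac{3S^2}{512K\beta B}-\Oh(KU).
\end{equation}
For $\sigma>B$ the gain is $-\lambda$.

Suppose $S\ge8$, and take the scale with $8\sigma\le S<16\sigma$. Let $t_0$ be the first step at which the partial sums of $d_t$ reach $S/2$. Then $\sum_{t>t_0}d_t\ge S/2-1\ge3S/8$. If the routine never stopped ringing, its number of rings by $t_0$ would be a sum of independent Bernoulli variables with mean $\mu\ge4$. By Chebyshev's inequality, $\Pr(\tau>t_0)\le\mu/(\mu-1)^2<1/2$. So the first term of \eqref{eq:alarm1} is at least $3S^2/(256\beta B)$ at this scale. It is nonnegative at the other scales. Summing over scales,
\begin{equation}
\label{eq:alarm}
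\sum_\sigma\E[\text{gain of \textsc{Alarm}}(\sigma)]\ge\frac{S^2}{256\beta B}-\Oh(K^2U).
\end{equation}
This also holds for $S<8$, because then $S^2/(\beta B)=\Oh(1)$.

\paragraph{Overall gain.} Add \eqref{eq:memory} and \eqref{eq:alarm} and divide by $2K$. The expected gain of \textsc{Exploit} is at least $(S^2+Q)/(512K\beta B)-\Oh(KU)$. The claim follows from $\Psi=S^2+Q+\beta BU$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:duel}}
\begin{proof}
Fix a block and condition on the past. Let $F_{ij}$ and $\Psi_{ij}$ be the expectations of $F$ and $\Psi$ for the pair $(i,j)$, and put
\[
\Psi'=\frac1N\sum_{i,l}p(i)\Psi_{il},\qquad\Psi''=\sum_{i,j}p(i)p(j)\Psi_{ij}.
\]

\paragraph{Mean of the estimator.} By Lemma~\ref{lem:estimate}, mode 3 contributes $\sum_jp(j)F_{lj}$ to $\E g(l)$. Modes 4 and 5 together contribute $-\sum_ip(i)F_{il}$, up to an error of $16$. By (C3), $F_{ij}-F_{ji}$ equals $\E\sum_s\gamma_s$ for the pair $(i,j)$. With (C2) this gives $|\E g(l)-(L(l)-\inner pL)|\le17$. Hence, for every $u\in\Delta_N$,
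\begin{equation}
\label{eq:mean}
\inner{p-u}{L}\le\E\inner{p-u}{g}+34.
\end{equation}

\paragraph{Second moment.} By Lemma~\ref{lem:estimate} and $c_l=Np(l)\beta B$,
\begin{align}
\E\sum_lp(l)g(l)^2&\le\sum_lp(l)\Big(20N\sum_jp(j)\Psi_{lj}+\frac{20}{p(l)}\sum_ip(i)\Psi_{il}+\frac{20NB}{c_l}\sum_ip(i)\Psi_{il}\Big)\nonumber\\
&\le40N(\Psi'+\Psi'').\label{eq:second}
\end{align}
Moreover $g(l)\ge-20KN\beta B$ always, so $\eta g(l)\ge-1$.

\paragraph{Payment.} The home arm has law $p$ in each mode. By (C2), the expected payment is at most $\inner pL$ plus the expected overhead. Up to $\Oh(KU)$, Lemmas~\ref{lem:estimate} and~\ref{lem:exploit} bound the overheads of the five modes by
\[
-\frac{\Psi'}{512K\beta B},\qquad-\frac{\Psi''}{512K\beta B},\qquad0,\qquad\sum_lp(l)\frac{4\lambda B}{c_l}=\frac{4\lambda}\beta,\qquad\frac{\Psi'}{1024K\beta B}.
\]
Averaging, and using \eqref{eq:second} and $40\cdot5120\le2^{18}$, we obtain
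\begin{align*}
\E[\text{payment}]&\le\inner pL-\frac{\Psi'+\Psi''}{5120K\beta B}+\Oh(KU)\\
&\le\inner pL-\eta\,\E\sum_lp(l)g(l)^2+\Oh(KU).
\end{align*}

\paragraph{Overall dynamic regret.} Subtract $\inner{u_b}{L_b}$, apply \eqref{eq:mean}, and sum over blocks. The second-order term of Lemma~\ref{lem:share} cancels. What remains is $2\Gamma K/\eta+\Oh(K\lambda\sum_b(1+v_b/\beta))$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\begin{proof}
The case $R\ge T$ is trivial, so let $R<T$. Then $B\le2\lambda T/R$ and $\beta\ge1$, and \eqref{eq:R} gives
\begin{equation}
\label{eq:tune}
\Gamma N\beta B\le2R,\qquad\lambda T/B\le R,\qquad\lambda W/\beta\le R.
\end{equation}
Use $n=\lfloor T/(2B)\rfloor$ blocks of $B$ two-round steps. In the remaining rounds keep the current arm, at a cost of at most $2B$. If $n=0$ we are done. Otherwise $K=\Oh(\log T)$.

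In each block, a fresh fair coin assigns the odd rounds to one of $i,j$ and the even rounds to the other. Let $x_s$ and $y_s$ be the losses of $i$ and $j$ in their assigned rounds of step $s$, and let $\gamma_s=x_s-y_s$. Let $z^i_s$ and $z^j_s$ be their average losses over the step. To play an arm is to pull it twice. To compare is to pull each arm in its assigned round.

Let $L$ be half the sum of the loss vectors of the block. Let $\delta_s$ be twice the path length of the losses over steps $s-1$ and $s$, or over step $1$ alone if $s=1$. Then (C1) holds with $v$ equal to four times the path length of the block. Averaging over the coin gives (C2), and reversing the coin gives (C3).

A comparison really costs at most $2+2\lambda$, including the switch into it. So the real cost is at most twice the payment in the duel game with fee $2\lambda$. Replacing $u_t$ by its value at the start of its block changes the comparator's loss by at most $2BP$, and does not increase the path length. Theorem~\ref{thm:duel} and \eqref{eq:tune} now bound the regret by $\Oh(K^2R)$.
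\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
As in the lower bounds of \citet{zlz}, we use piecewise constant comparators. Take $b=1+\lfloor P/2\rfloor\in[\Gamma/3,\Gamma]$ pieces of length $T'=\lfloor T/b\rfloor\ge T/(2b)\ge\lambda N/2$. Each piece carries an independent random instance with a uniformly random arm $\chi$, which is its comparator. The comparator path length is at most $2(b-1)\le P$. By conditioning on the learner's coins and on earlier pieces, it suffices to bound the expected regret of a deterministic learner in one piece. We give two constructions and use whichever yields more.

\paragraph{The first term.} We hide a good interval, as is usual for switching bandits; see \citet{qw} for a related bound with deterministic losses. Let $h=\lceil\sqrt{\lambda NT'}/2\rceil\le T'$, and mark $m=\lfloor T'/h\rfloor$ disjoint intervals of length $h$. All losses equal $1/2$, except that $\chi$ has loss $0$ on one uniformly chosen interval. Over the whole horizon, $V_T\le W_T\le b\le\Gamma$.

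Run the learner on the constant losses $1/2$, and stop just before its $(\mu+1)$-st switch, where $\mu=\lfloor mN/4\rfloor$. It touches at most $m+\mu\le3mN/4$ arm-interval pairs. With probability at least $1/4$, the hidden pair is not among them. On that event the learner either misses the hidden pair or makes more than $\mu$ switches. Since $\chi$ is optimal in every round, the expected regret is at least
\[
\tfrac14\min\{h/2,\ \lambda mN/4\}=\Omega(\sqrt{\lambda NT'}).
\]
The sum over pieces is $\Omega(\sqrt{\lambda N\Gamma T})$.

\paragraph{The second term: construction.} Let $\nu=T'\sqrt{W/(\lambda T)}$. We show that one piece has regret $\Omega(\lambda N^{1/3}\nu^{2/3}/\log^{2/3}T)$; multiplying by $b$ gives the second term. If $\nu<8N$, this follows from the first construction. So let $\nu\ge8N$. Redefine $h=\lceil\sqrt{\lambda T/W}\rceil\ge\lambda$ and $m=\lfloor T'/(2h)\rfloor\ge\nu/8\ge N$.

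Mark $m$ consecutive segments of length $2h$. In round $r$ of segment $k$, the loss vector is
\[
\frac{\lambda}{2h^2}\min\{r,2h-r\}\,z_k,\qquad z_k\in[0,1]^N.
\]
All other losses are zero. The losses lie in $[0,1/2]$, and those of segment $k$ sum to $\lambda z_k/2$. Consecutive loss vectors differ by at most $W/T$, so $W_T\le W$ and $V_T\le W^2/T$.

With $D$ as in Lemma~\ref{lem:mrw}, put $\sigma^2=1/(512D)$ and $\Delta=2^{-8}(N/(D^2m))^{1/3}$. Let all $\xi_k$ and $\xi_{k,l}$ be independent $\mathcal N(0,\sigma^2)$ variables. Set $Y_0=0$, $Y_k=Y_{k^-}+\xi_k$, and
\[
z_k(l)=\operatorname{clip}_{[0,1]}\big(\tfrac12+Y_k-\Delta\ind\{l=\chi\}+\xi_{k,l}\big).
\]
The process $Y$ is the walk of \citet{ddkp}. We add the $\xi_{k,l}$ because our learner can read several arms in one segment.

\paragraph{Reduction to identifying $\chi$.} Let $J_k$ be the arm pulled in the first round of segment $k$. Let $n_{\rm sw}$ be the number of switches and $n_{\rm bad}=\#\{k:J_k\ne\chi\}$. Switching inside a segment saves at most $\lambda/2$ in loss. So the regret is at least
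\[
\frac\lambda2\Big(\sum_k\big(z_k(J_k)-z_k(\chi)\big)+n_{\rm sw}\Big).
\]
Given $\chi$, $Y_k$ and $J_k$, the mean of $z_k(J_k)-z_k(\chi)$ is nonnegative. It is at least $\Delta/2$ if $J_k\ne\chi$ and $|Y_k|\le1/4$, because $\Delta\le1/8$ and $\Pr(|\xi_{k,l}|>1/8)\le1/8$. Also $\Pr(|Y_k|>1/4)\le16D\sigma^2=1/32$. The expected regret is thus at least
\begin{equation}
\label{eq:lb}
\frac\lambda2\Big(\E\Big[\frac\Delta2n_{\rm bad}+n_{\rm sw}\Big]-\frac{\Delta m}{64}\Big).
\end{equation}
Consider the truncated learner that stops switching after $\mu=\lfloor\Delta m/8\rfloor$ switches. Let $E_l$ be the event that it has $J_k=l$ for more than $3m/4$ indices. Outside $E_\chi$, the original learner satisfies $\frac\Delta2n_{\rm bad}+n_{\rm sw}\ge\Delta m/8$.

\paragraph{Information bound.} Let $\mathbb P_l$ be the law given $\chi=l$, and let $\mathbb P_0$ be the law with no special arm. At the start of segment $k$, reveal $O_k=Y_k-\Delta\ind\{J_k=\chi\}$ and $\xi_{k,J_k}$. At the first visit to another arm $l$ in the segment, reveal $O_{k,l}=Y_k-\Delta\ind\{l=\chi\}+\xi_{k,l}$. These variables determine the feedback. Put $O_0=0$, and let $J_0$ be a symbol different from all arms.

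Given the earlier observations, $O_k-O_{k^-}$ and $O_{k,l}-O_k$ are Gaussian with variance $\sigma^2$. Under $\mathbb P_0$ their means are zero. The first mean becomes $\pm\Delta$ only if $J_k\ne J_{k^-}$ and $\chi$ is one of these two arms. The second becomes $\pm\Delta$ only if $\chi\in\{J_k,l\}$.

By Lemma~\ref{lem:mrw}, the truncated learner has $J_k\ne J_{k^-}$ for at most $D(\mu+1)$ indices. It makes at most $\mu$ observations of the second kind. The chain rule for its observations gives
\[
\frac1N\sum_l\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_l)\le\frac{\Delta^2}{N\sigma^2}\big(D(\mu+1)+\mu\big)\le\frac{1024D^2\Delta^2}{N}\Big(\frac{\Delta m}8+1\Big)\le2^{-17}+2^{-6}<\frac1{32},
\]
where we used $D\le m$. The events $E_l$ are disjoint. By the inequalities of Pinsker and Jensen, $\Pr(E_\chi)\le1/N+1/8\le5/8$. So \eqref{eq:lb} is at least $\lambda\Delta m/64=\Omega(\lambda N^{1/3}\nu^{2/3}/D^{2/3})$, as required.
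\end{proof}

\section{Proofs for Section~\ref{sec:mdp} (Communicating MDPs)}

\subsection{Proof of Theorem~\ref{thm:mdp}}
\begin{proof}
We simulate a duel game with fee $\lambda=1$.

\paragraph{Arms.} Cut time into \emph{frames} of $H=|\X|!$ rounds. Let $\X_0$ be the cyclic class of the initial state under the uniform policy. The period of any recurrent class on $\X$ divides $H$. This has three consequences.
\begin{itemize}
\item Every frame starts in $\X_0$, whatever actions are taken.
\item The $H$-step chain of the uniform policy is irreducible and aperiodic on $\X_0$.
\item All recurrent classes of the $H$-step chain of a deterministic policy are aperiodic.
\end{itemize}
An \emph{arm} is a pair $k=(\pi,C)$, where $\pi$ is deterministic and $C\subseteq\X_0$ is a recurrent class of its $H$-step chain. There are $N=\Oh_M(1)$ arms; if there is only one, list it twice. \emph{Controller} $k$ follows $\pi$ in frames that start in $C$, and acts uniformly in other frames. Controller $0$ always acts uniformly.

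Under each controller, the states at frame starts form a chain with a single recurrent class, which is aperiodic. This chain converges geometrically, from every state, to a law $\mu_k$. Let $q_r^k$ be the law of the state-action pair in round $r$ of a frame started from $\mu_k$. Its support is contained in that of $q_r^0$. For a frame $\varphi$, put
\[
\bar q^k=\frac1H\sum_{r=1}^Hq_r^k,\qquad\zeta_\varphi(k)=\frac1H\sum_{r=1}^H\inner{q_r^k}{\ell_{(\varphi-1)H+r}}.
\]

\paragraph{Comparators.} Suppose the compared policy equals $\pi$ on an interval of rounds. On that interval, its state law at frame starts converges geometrically to a fixed mixture of the laws $\mu_{(\pi,C)}$. Let $u_\varphi\in\Delta_N$ be this mixture for the frames that start in the interval. There are at most $\Gamma$ maximal such intervals. So $(u_\varphi)$ has path length at most $P$, and
\begin{equation}
\label{eq:comp}
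\E\sum_t\ell_t\big(X^c_t,\pi^c_t(X^c_t)\big)\ge H\sum_\varphi\inner{u_\varphi}{\zeta_\varphi}-\Oh_M(\Gamma).
\end{equation}

\paragraph{Steps and readings.} Choose an integer $h=\Oh_M(\log T)$ such that the following hold for every controller $k$. After $h$ frames, the state law is within $T^{-3}$ of $\mu_k$ in total variation. A trajectory of $h$ frames started from $\mu_k$ visits the whole support of $\bar q^k$, except with probability $T^{-3}$.

A step consists of eight \emph{slots} of $h$ frames each, so it has $\Lambda=8h$ frames. A block has $(B+1)\Lambda$ frames. In each block, draw a fresh uniform offset $o\in\{0,\dots,\Lambda-1\}$. Act arbitrarily for $o$ frames, carry out $B$ steps, and act arbitrarily in the remaining frames.

To play an arm is to use its controller in all eight slots. To compare is to use the controllers $i,i,j,j,0,0,0,0$, in this order. The \emph{snapshot} $\tilde\ell^{(w)}$ of slot $w$ records the first loss seen at each pair visited in that slot, and is zero at the other pairs. Let $Z_1,\dots,Z_H$ be the pairs visited in the last frame of the step, at rounds $t_1,\dots,t_H$. The readings are
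\begin{gather*}
x_s=\inner{\bar q^i}{\tilde\ell^{(2)}},\qquad y_s=\inner{\bar q^j}{\tilde\ell^{(4)}},\\
\gamma_s=\inner{\bar q^i-\bar q^j}{\tilde\ell^{(6)}}+\frac1H\sum_{r=1}^H\frac{q^i_r(Z_r)-q^j_r(Z_r)}{q^0_r(Z_r)}\big(\ell_{t_r}(Z_r)-\tilde\ell^{(6)}(Z_r)\big).
\end{gather*}
Each action passes to Duel-Hedge only the readings listed for it in Definition~\ref{def:duel}. Let $z_s^i$ and $z_s^j$ be the averages of $\zeta_\varphi(i)$ and $\zeta_\varphi(j)$ over the step. Let $L=\frac1\Lambda\sum_{\varphi\in\text{block}}\zeta_\varphi$.

\paragraph{An ideal table.} Define ideal readings by the same formulas, with two changes. First, slots $2,4,6,8$ of all steps use independent stationary trajectories of the controllers $i,j,0,0$. Second, a snapshot assigns to an unvisited pair its true loss in the first round of the slot.

We check Definition~\ref{def:duel}. Let $\omega_s$ be the path length of the losses over steps $s-1$ and $s$, or over step $1$ alone if $s=1$. Any two of the loss vectors and ideal snapshots of these steps differ by at most $\omega_s$ in each coordinate. So the three differences in (C1) are $\Oh_M(\omega_s)$. We may therefore take $v$ to be $\Oh_M(1)$ times the path length of the block.

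Given $\tilde\ell^{(6)}$ and the offset, the mean of $\gamma_s$ is $\zeta_\varphi(i)-\zeta_\varphi(j)$, where $\varphi$ is frame $o+s\Lambda$ of the block. As $o$ and $s$ vary, this index covers all but $\Lambda$ frames of the block, once each. This gives the last part of (C2). Its first two parts hold because $\zeta\ge0$. Slots $6$ and $8$ do not depend on the pair, and the formula for $\gamma_s$ is antisymmetric in $(i,j)$. This gives (C3).

Finally, $|\gamma_s|\le\kappa$ for some $1\le\kappa=\Oh_M(1)$. Divide all real and ideal readings, as well as $z,\delta,v$ and $L$, by $\kappa$. The ideal tables now define a duel game with $\sum_bv_b=\Oh_M(W)$.

Each slot that is read follows a slot run under the same controller. Hence, given the entire past and the chosen action, the real readings of a step are within $\Oh(T^{-3})$ in total variation of the ideal ones. Given the offsets and pairs, ideal readings in different steps are independent. Coupling step by step, the real and ideal action sequences agree except with probability $\Oh(T^{-2})$. The total payment is at most $2T$, so its real and ideal expectations differ by $\Oh(1)$.

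\paragraph{Actual loss.} Let $J^k_\varphi(\xi)$ be the expected loss of controller $k$ from state $\xi$ at the start of frame $\varphi$ to the end of the last complete frame, minus $H\sum_{\varphi'\ge\varphi}\zeta_{\varphi'}(k)$. By geometric convergence, $|J^k_\varphi|=\Oh_M(1)$. Let $\xi_\varphi$ be the learner's state at the start of frame $\varphi$. If the learner uses controller $k$ in that frame, then
\[
\E\big[\text{loss in frame }\varphi-H\zeta_\varphi(k)+J^k_{\varphi+1}(\xi_{\varphi+1})-J^k_\varphi(\xi_\varphi)\,\big|\,\text{past}\big]=0.
\]
Sum this identity over all frames of play steps. The $J$ terms telescope within each run and leave $\Oh_M(1)$ per run. Enlarging $h$ if necessary, this is at most $\kappa H\Lambda$ per run. A comparison loses at most $H\Lambda$, and so do the arbitrary frames of a block. With $n\le T/B$ complete blocks, we obtain
\begin{equation}
\label{eq:real}
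\E\sum_t\ell_t(X_t,A_t)\le\kappa H\Lambda\,\E[\text{total payment}]+H\Lambda(n+B+1).
\end{equation}

\paragraph{Overall dynamic regret.} Choose $R$, $B$ and $\beta$ as in Theorem~\ref{thm:upper}, with $\lambda=1$. The cases $R\ge T$ and $n=0$ are trivial. Freezing $u_\varphi$ within blocks changes \eqref{eq:comp} by at most $H\Lambda(B+1)P$. Now combine \eqref{eq:comp}, \eqref{eq:real}, Theorem~\ref{thm:duel} and \eqref{eq:tune}. The regret is $\Oh_M(\Lambda K^2R)=\Oh_M(R\log^3T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mdp-lower}}
\begin{proof}
Let a deterministic policy $\pi$ have distinct recurrent classes $C_1$ and $C_2$. Call $(\xi,\pi(\xi))$ a pair \emph{of type $k$} if $\xi\in C_k$. Given two-armed losses $\ell'_t\in[0,1]^2$, assign loss $\ell'_t(k)/2$ to pairs of type $k$ and loss $1$ to all other pairs. This does not increase the path length.

An MDP learner defines a bandit learner by simulation of the known transitions. At a pair of type $k$, the bandit learner pulls arm $k$. At any other pair it keeps its current arm and reports loss $1$.

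A pair of type $k$ never leads out of $C_k$. So between visits to pairs of different types there is a round with loss $1$, and this loss is at least $\ell'_t(I_t)/2+1/2$. Every switch except possibly the first can be charged to its own such round. Hence
\[
\sum_t\ell_t(X_t,A_t)\ge\frac12\Big(\sum_t\ell'_t(I_t)+\sum_{t\ge2}\ind\{I_t\ne I_{t-1}\}-1\Big).
\]

Let $\pi_k$ agree with $\pi$ on $C_k$. Elsewhere, let it take an action that reduces the graph distance to $C_k$ with positive probability; one exists because $M$ is communicating. Then $\pi_k$ reaches $C_k$ in expected time $\Oh_M(1)$. Replace each comparator $e_k$ of Theorem~\ref{thm:lower} by $\pi_k$. The resulting policies have path length at most $P$ and expected loss at most $\frac12\sum_t\inner{u_t}{\ell'_t}+\Oh_M(\Gamma)$.

So the MDP regret is at least half the bandit regret for $N=2$ and $\lambda=1$, minus $\Oh_M(\Gamma)$. For small enough $c_M$, the term $\Omega(\sqrt{\Gamma T})$ of Theorem~\ref{thm:lower} absorbs this error.
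\end{proof}

\end{document}
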